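\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calT}{\mathcal T}
\newcommand{\calH}{\mathcal H}
\newcommand{\calG}{\mathcal G}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\Gw}{\Gamma_{\mathrm{w}}}
\newcommand{\gout}{\gamma_{\mathrm{out}}}
\newcommand{\nn}{\mathrm n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

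\title[Oseen flows with singular convection]{Port-Hamiltonian Oseen flows with singular convection and normal inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We associate a dissipation node with the Oseen equations on a bounded Lipschitz domain under mixed velocity and traction control. The stationary convection field is subject to a growth condition of Carleman type. This condition admits through-flow, and singularities which exceed the scale-invariant ones by a logarithm. The traction boundary is non-empty and its complement is Ahlfors regular or empty. Further, either the convection term is form-bounded near the inflow, or the inflow data are slightly smoother than $H^{1/2}$. The node describes the flow after an added mass has been split off, which is necessary unless the inflow data are tangential. In dimensions $d\ge3$ we prove that the growth condition is sharp among doubling growth rates.
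\end{abstract}

\maketitle

\section{Introduction}

This work asks how singular the convection field $b$ of a boundary controlled Oseen flow may be if the flow is to remain port-Hamiltonian. Our framework is that of port-Hamiltonian system nodes \cite{PRS}. In it, Reis and Schaller \cite{RS} formulated Oseen's equations on Lipschitz domains by means of a dissipation node. They assume that $b$ is bounded and tangent to the boundary, and that inflow and outflow do not touch. We improve their main theorem in three respects.

First, Theorem~\ref{thm:main} provides a dissipation node with an exact power balance under a Carleman condition on $b$. The convection term need not be a bounded form on $H^1$, the field may cross the boundary, and inflow and outflow may touch. The remaining hypotheses are a non-empty outflow with Ahlfors regular (or empty) complement, and either form-boundedness near the inflow or inflow data in $H^s$ with $s>1/2$.

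Second, we determine which velocity inputs are possible. Under the same hypotheses, the flow with its physical traction output is realized by a system node if, and only if, these inputs are tangential (Proposition~\ref{prop:real}). Hence the theorem in \cite{RS} requires a correction for normal inflow, see Remark~\ref{rem:RS}. Our node covers normal inflow by splitting off an explicit added mass.

Third, the Carleman condition is sharp for $d\ge3$ among doubling growth rates (Theorem~\ref{thm:sharp}). For instance, let $0\in\Omega\subset\R^3$ and $\alpha\ge0$. Then the weak formulation yields a dissipation node for all divergence-free fields with
\[
|b(\xi)|\le|\xi|^{-1}\log^\alpha(\mathrm e+|\xi|^{-1})
\]
if, and only if, $\alpha\le1$. For $\alpha>1$ the uncontrolled flow can grow at every exponential rate. We do not prove sharpness for $d=2$.

We now describe related work. A descriptor formulation of an incompressible solid with a traction port is given in \cite{FR}. The splitting of a flow with nonhomogeneous Dirichlet data into an evolving and a potential part is taken from Raymond \cite{Ray}. Divergence-free drifts in $BMO^{-1}$ define bounded forms \cite{CLMS}, and for scalar equations on $\R^d$ no other divergence-free drifts do \cite{MV}. Stokes systems with drifts in the scale-invariant classes $BMO^{-1}$ and $L^{d,\infty}$ are studied in \cite{BS,CT}.

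Beyond bounded forms, the closest results known to us concern the scalar Dirichlet problem with $b=\div\Psi$ and $\Psi$ skew-symmetric. Zhikov \cite{Zh} proved uniqueness if $\|\Psi\|_{L^q}=o(q)$, and Surnachev \cite{Su} if $\|\Psi\|_{L^q}=O(q)$. The idea of deducing non-uniqueness from a negative energy defect is also Zhikov's. In the scalar problem, $b\in L^2$ already implies the energy identity \cite[Sec.~6]{Su}. Our counterexamples lie in $L^2$, so the threshold above is an effect of the pressure. As is customary in homogenization \cite{FP}, we view convection as a skew-symmetric operator in the energy space. We show that it is essentially skew-adjoint by combining a Meyers-type estimate with Nussbaum's theorem on quasi-analytic vectors \cite{Nu}.

The paper has the following structure. Section~\ref{sec:formal} motivates the ports, and Section~\ref{sec:nodes} recalls dissipation nodes. The main theorem is proved in Section~\ref{sec:main}, and its sharpness in Section~\ref{sec:sharp}. We close the introduction with notation and the model.

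Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$, outward normal $\nn$ and trace operator $\gamma$. All spaces are real, and we suppress the target space of vector-valued functions. The norms of $L^r$ and $W^{1,r}$ are $\|\cdot\|_r$ and $\|\cdot\|_{1,r}$, and $r'$ is the conjugate exponent. By $\ip\cdot\cdot$ we denote the $L^2$ inner product and duality products.

Fix the density $\rho>0$, the viscosity $\mu>0$ and $\kappa\in\{0,1\}$. The velocity $v$, the momentum $p=\rho v$ and the pressure $P$ obey
\begin{subequations}\label{eq:oseen}
\begin{equation}
\dot p=\div\sigma-\rho(b\cdot\nabla)v,\qquad\div v=0,\qquad\sigma=\mu(\nabla v+\kappa\nabla v^\top)-PI_d,
\end{equation}
where $b$ is independent of time and divergence-free in $\Omega$. The choice $\kappa=1$ gives the Cauchy stress. The node in \cite{RS} corresponds to $\kappa=0$, up to the sign of $b$. The boundary is divided into $\Gin$, $\Gw$ and $\Gout$. With the traction $\tau:=\sigma\nn-\frac\rho2(b\cdot\nn)v$, the inputs $u_v,u_\sigma$ and the outputs $y_\sigma,y_v$ are given by
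\begin{equation}
v|_{\Gin}=u_v,\quad v|_{\Gw}=0,\quad\tau|_{\Gout}=u_\sigma,\qquad y_\sigma=\tau|_{\Gin},\quad y_v=v|_{\Gout}.
\end{equation}
\end{subequations}

\section{Formal energy balance: A tube with through-flow}\label{sec:formal}

Think of a tube with ends $\Gin$, $\Gout$, and let $b$ be a Poiseuille flow. Then $b\cdot\nn\neq0$ at both ends, and kinetic energy is convected across them. This is accounted for by the usual skew-symmetrization. Put
\begin{equation}\label{eq:forms}
a(v,w):=\mu\ip{\nabla v+\kappa\nabla v^\top}{\nabla w},\qquad
c(v,w):=\frac\rho2\sum_{l=1}^d\ip{b}{w_l\nabla v_l-v_l\nabla w_l}.
\end{equation}
If all fields are smooth, integration by parts gives
\begin{equation}\label{eq:green}
\ip{\dot p}\varphi+a(v,\varphi)+c(v,\varphi)=\int_\Gamma\tau\cdot\varphi\qquad\text{whenever }\div\varphi=0.
\end{equation}
For non-smooth fields, this identity is the definition of $\tau$. Taking $\varphi=v$, we find that the kinetic energy $\calH(p)=\frac1{2\rho}\|p\|_2^2$ formally satisfies
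\begin{equation}\label{eq:balance}
\tfrac{\mathrm d}{\mathrm dt}\calH(p)=-a(v,v)+\ip{y_\sigma}{u_v}+\ip{u_\sigma}{y_v}.
\end{equation}

There are two obstacles to turning this into a system node. If $b$ is singular, then $v$ is not an admissible test function. Moreover, a change of the normal inflow accelerates the whole fluid column at once, so that $y_\sigma$ depends on $\dot u_v$.

\section{Dissipation nodes}\label{sec:nodes}

We collect what is needed from \cite{PRS}; see also \cite[Sec.~3]{RS}.

\begin{defn}[Dissipation node]\label{def:node}
Let $\calX,\calU$ be Hilbert spaces. A linear operator $M:\calX\times\calU\supset\dom M\to\calX\times\calU^*$ with first component $M_1$ is a \emph{dissipation node} on $(\calX,\calU)$ if
\begin{enumerate}[(a)]
\item $M$ is dissipative and closed;
\item $M_1$ is closed;
\item each $u\in\calU$ admits an $x\in\calX$ with $(x,u)\in\dom M$;
\item $\lambda I-F$ has dense range for some $\lambda>0$, where $Fx:=M_1(x,0)$ is the \emph{main operator}.
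\end{enumerate}
\end{defn}

The port-Hamiltonian system with node $M=(M_1,M_2)$, state $\rho x$ and energy $\frac\rho2\|x\|^2$ is
\begin{equation}\label{eq:ph}
\rho\dot x=M_1(x,u),\qquad y=-M_2(x,u).
\end{equation}
It is a system node in the sense of \cite{St}, and $F$ generates a contraction semigroup. If $u\in W^{2,1}([0,T];\calU)$ and $(x_0,u(0))\in\dom M$, then \eqref{eq:ph} has a unique classical solution $x\in C^1([0,T];\calX)$ with $x(0)=x_0$.

\section{Oseen equations with singular convection as port-Hamiltonian system}\label{sec:main}

\subsection{Assumptions on the domain, the convection field and the inputs}

The field $b$ may be a distribution on $\R^d$ supported in $\overline\Omega$; functions on $\Omega$ are extended by zero. Then \eqref{eq:forms} defines $c$ on $C^\infty(\overline\Omega)$, independently of how the arguments are smoothly extended. For relatively open $\Gamma_i\subset\Gamma$, let $H_0^{1/2}(\Gamma_i)$ consist of the elements of $H^{1/2}(\Gamma)$ which vanish a.e.\ outside $\Gamma_i$. Its dual is $H^{-1/2}(\Gamma_i)$. Our hypotheses are the following.

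\begin{enumerate}
\item[(A1)] The sets $\Gin$ and $\Gout\ne\emptyset$ are disjoint and relatively open, and $\Gw$ is the rest of $\Gamma$. The set $\Gamma_D:=\Gamma\setminus\Gout$ is empty or Ahlfors regular. The latter means that its part in a ball of radius $t\le1$ centered on $\Gamma_D$ has surface measure comparable to $t^{d-1}$.

\item[(A2)] \emph{Carleman condition.} There are $\varepsilon_0\in(0,\frac12)$ and a nondecreasing function $N:[1,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:bound}
|c(v,w)|\le N(q)\,\|v\|_{1,r}\|w\|_{1,s}\qquad\forall\,v,w\in C^\infty(\overline\Omega)
\end{equation}
whenever $|\frac1r-\frac12|,|\frac1s-\frac12|\le\varepsilon_0$ and $\frac1q=1-\frac1r-\frac1s>0$, and
\begin{equation}\label{eq:carleman}
\int_1^\infty\frac{\mathrm dq}{N(q)}=\infty.
\end{equation}

\item[(A3)] The space $\calU_v$ of velocity inputs is a Hilbert space continuously embedded in $H_0^{1/2}(\Gin)$, and one of the following holds:
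\begin{enumerate}[(i)]
\item there is an open set $O\supset\overline{\Gin}$ with $|c(v,w)|\le C\|v\|_{1,2}\|w\|_{1,2}$ for all $v\in C^\infty(\overline\Omega)$ and $w\in C_c^\infty(O)$;
\item $\calU_v$ is continuously embedded in $H^s(\Gamma)$ for some $s\in(\frac12,1)$.
\end{enumerate}
\end{enumerate}

In case (i) one may take $\calU_v=H_0^{1/2}(\Gin)$. The hypotheses of \cite{RS} imply (A1), (A2) with constant $N$, and (A3)(i). To verify (A2) for singular fields, we use the sharp maximal function $\Psi^\#(\xi)$, that is, the supremum of the mean oscillations of $\Psi$ over balls containing $\xi$.

\begin{prop}[Admissible convection fields]\label{prop:fields}
Let $g\ge0$ have bounded support and belong to $L^q(\R^d)$ for all $q<\infty$. Let $b=b_1+b_2$, where
\begin{enumerate}[(a)]
\item $b_1$ is supported in $\overline\Omega$, and $b_1=\div\Psi$ on $\R^d$ for a skew-symmetric matrix $\Psi\in L^1_{\mathrm{loc}}(\R^d)$ with $\Psi^\#\le C(1+g)$;
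\item $|b_2|\le h(1+g)$ on $\Omega$, where $\|hw\|_s\le C\|w\|_{1,s}$ for all $w\in W^{1,s}(\Omega)$, uniformly for $s$ near $2$.
\end{enumerate}
Then \eqref{eq:bound} holds with a nondecreasing $N$ such that $N(q)\le C(1+\|g\|_q)$. In particular, {\rm(A2)} holds if $\int_1^\infty(1+\|g\|_q)^{-1}\dd q=\infty$.
\end{prop}

\begin{proof}
As $g$ has bounded support, $1+\|g\|_q$ is comparable to a nondecreasing function of $q$. The contribution of $b_2$ is estimated by
\[
\int_\Omega|b_2||\nabla v||w|\le\|1+g\|_{L^q(\Omega)}\|\nabla v\|_r\|hw\|_s
\]
and the analogous inequality with $v,w$ interchanged.

For $b_1$, we extend $v,w$ by Stein's extension operator to smooth functions supported in a fixed ball. The contribution of $b_1$ is then a linear combination of the integrals $\int\Psi_{ij}J$ with $J=\partial_iv_l\,\partial_jw_l-\partial_jv_l\,\partial_iw_l$. Let $\mathcal M$ be the grand maximal operator. By \cite[Ch.~IV, \S2.1]{Stein},
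\[
\Big|\int fJ\Big|\le C\int f^\#\,\mathcal MJ
\]
for bounded $f$ and $J$ in the Hardy space. Our $J$ lies in $C_c^\infty$ and has mean zero. Truncation at most doubles $f^\#$, so the inequality holds for $f=\Psi_{ij}$.

We estimate $\mathcal MJ$ as in \cite{CLMS}. Let $\alpha=\frac{2d}{d+1}$, and let $\mathcal M_\alpha f$ be the $\alpha$-th root of the Hardy--Littlewood maximal function of $|f|^\alpha$. Let $\omega$ be supported in a ball of radius $t$ around $\xi$, with $|\nabla\omega|\le t^{-d-1}$, and let $\bar v_l$ be the mean of $v_l$ over that ball. The Sobolev exponent of $\alpha$ is $\alpha'$. Hence the H\"older and Sobolev--Poincar\'e inequalities give
\[
\Big|\int\omega J\Big|=\Big|\int(v_l-\bar v_l)(\partial_i\omega\,\partial_jw_l-\partial_j\omega\,\partial_iw_l)\Big|\le C\,\mathcal M_\alpha(\nabla v)(\xi)\,\mathcal M_\alpha(\nabla w)(\xi).
\]
Decomposing Schwartz functions over dyadic annuli, we get the same bound for $\mathcal MJ(\xi)$. For $\varepsilon_0\le\frac1{4d}$, the operator $\mathcal M_\alpha$ is uniformly bounded on $L^r$, $L^{r'}$ and $L^s$. Thus
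\[
\Big|\int\Psi_{ij}J\Big|\le C\|\nabla v\|_r\big(\|\nabla w\|_{r'}+\|g\|_q\|\nabla w\|_s\big).
\]
The claim follows, since $r'<s$ and the support of $w$ lies in a fixed ball.
\end{proof}

Part (a) includes $\Psi\in BMO$, with $g=0$. It also includes matrices $\Psi$ supported in $\overline\Omega$ with $\|\Psi\|_q=O(q\log q)$, since $\|\Psi^\#\|_q\le C\|\Psi\|_q$ uniformly for $q\ge2$ and $\Psi^\#$ is bounded away from $\Omega$. Part (b) does not restrict $b\cdot\nn$. By the Sobolev embeddings (in Lorentz spaces), one may take $h\in L^{d,\infty}$ if $d\ge3$, and $h\in L^t$ with $t>2$ if $d=2$.

\subsection{Spaces and liftings}

We assume (A1)--(A3) for the rest of this section, and set
\begin{gather*}
W_D^{1,r}:=\{v\in W^{1,r}(\Omega)\mid\gamma v=0\text{ a.e.\ on }\Gamma_D\},\qquad V^r:=\{v\in W^{1,r}_D\mid\div v=0\},\\
V:=V^2,\qquad\calV:=\bigcup_{r>2}V^r,\qquad\calX:=\text{closure of $V$ in }L^2(\Omega).
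\end{gather*}
For $\lambda>0$, the form $a_\lambda:=\lambda\ip\cdot\cdot+a$ is an equivalent inner product on $H^1(\Omega)$. For $\kappa=1$ this is Korn's inequality.

Next we extend $c$. Let $\calT$ be the set of all $H^1$-limits $\varphi$ of sequences $\varphi_n\in C^\infty(\overline\Omega)$ for which $c(\cdot,\varphi_n)$ converges in $H^1(\Omega)^*$. We denote the limit by $c(\cdot,\varphi)$. It does not depend on the sequence, because $c(v,\cdot)$ is $H^1$-continuous for smooth $v$ by \eqref{eq:bound}. Thus $c$ is defined on $H^1(\Omega)\times\calT$, and it is skew-symmetric on $\calT\times\calT$ by approximation. We equip $\calT$ with the norm $\|\varphi\|_{1,2}+\|c(\cdot,\varphi)\|_{H^1(\Omega)^*}$. By \eqref{eq:bound}, $W^{1,r}(\Omega)$ is continuously embedded in $\calT$ for every $r>2$.

The first lemma is a Meyers-type estimate for the mixed Stokes problem. It does not involve $b$, and the method is that of \cite{HJKR}.

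\begin{lem}\label{lem:meyers}
For each $\lambda>0$ there are $r_0>2$ and $C_0$ with the following property. If $2\le r\le r_0$, $f\in(W_D^{1,r'})^*$ and $\beta\in L^r(\Omega)$, then
\[
a_\lambda(v,\varphi)-\ip P{\div\varphi}=\ip f\varphi\quad\forall\,\varphi\in W^{1,2}_D,\qquad\div v=\beta
\]
has a unique solution $(v,P)\in W_D^{1,2}\times L^2$, and $\|v\|_{1,r}\le C_0(\|f\|+\|\beta\|_r)$. Moreover, $\calV$ is dense in $V$.
\end{lem}

\begin{proof}
The divergence maps $H^1_0(\Omega)$ onto the $L^2$ functions of mean zero \cite[Ch.~I, \S2]{GR}. There is also a smooth field with non-zero flux supported near a point of $\Gout$. Hence $\div:W_D^{1,2}\to L^2$ is onto. By saddle point theory, the bounded operator
\[
W_D^{1,r}\times L^r\to(W_D^{1,r'})^*\times L^r,\qquad(v,P)\mapsto(f,\beta),
\]
is invertible for $r=2$. After complexification, both sides are complex interpolation scales in $r\in(1,\infty)$, by (A1) and \cite[Thm.~3.3, Cor.~3.4, Cor.~3.7]{HJKR}. Sneiberg's theorem \cite{Sn} states that invertibility is an open property on such scales, so the operator is invertible for some $r_0>2$. The two inverses are consistent because the spaces are nested. Interpolation gives a uniform bound on $[2,r_0]$.

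Every $v\in V$ is the solution for $f=a_\lambda(v,\cdot)$ and $\beta=0$. Since $(W_D^{1,r_0'})^*$ is dense in $(W_D^{1,2})^*$, the space $V^{r_0}$ is dense in $V$.
\end{proof}

\begin{lem}\label{lem:lift}
There is a bounded linear map $E:\calU_v\to\calT$ with $\div Eu=0$ and $\gamma Eu=u$ on $\Gamma_D$.
\end{lem}

\begin{proof}
Under (A3)(ii), we extend $u$ boundedly to $H^{s+1/2}(\Omega)$, which is embedded in $W^{1,r}(\Omega)$ for some $r\in(2,r_0]$. We then subtract the element of $W_D^{1,r}$ with the same divergence provided by Lemma~\ref{lem:meyers} with $f=0$.

Under (A3)(i), the norms of $H^1$ and $\calT$ are equivalent on $H^1$ fields vanishing outside a compact subset of $O$. Cover $\overline{\Gin}$ by finitely many coordinate cylinders $O_j\Subset O$ such that $\Omega_j=\Omega\cap O_j$ is a connected Lipschitz domain. Choose $\chi_j\in C_c^\infty(O_j)$ with $\sum\chi_j=1$ on $\overline{\Gin}$, and $\beta_j\in C_c^\infty(\Omega_j)$ with integral one. Lemma~\ref{lem:meyers} yields $\omega_j\in W_D^{1,r_0}$ with $\div\omega_j=\beta_j$.

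Let $R:H^{1/2}(\Gamma)\to H^1(\Omega)$ be a bounded right inverse of $\gamma$, and put $m_j=\int_\Omega\div(\chi_jRu)$. There are $w_j\in H_0^1(\Omega_j)$, linear and bounded in $u$, with $\div w_j=\div(\chi_jRu)-m_j\beta_j$. Then $Eu=\sum_j(\chi_jRu-w_j-m_j\omega_j)$ has the required properties.
\end{proof}

The set $Eu+V$ consists of all divergence-free $H^1$ fields with trace $u$ on $\Gamma_D$. For $v$ in this set we write $\gout v:=\gamma v-u\in H_0^{1/2}(\Gout)$. All these fields have the same $L^2$-orthogonal projection onto $\calX^\perp$, which we denote by $\Phi u$. It is the potential flow driven by $u\cdot\nn$.

\begin{lem}\label{lem:pot}
Let $H^1_{\mathrm{out}}$ be the space of scalar $H^1$ functions vanishing on $\Gout$. Then $\calX^\perp=\nabla H^1_{\mathrm{out}}$, and
\[
\ip{\Phi u}{\nabla\pi}=\int_{\Gin}\pi\,u\cdot\nn\qquad\forall\,\pi\in H^1_{\mathrm{out}},\ u\in\calU_v.
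\]
In particular, $\Phi u=0$ if, and only if, $u\cdot\nn=0$.
\end{lem}

\begin{proof}
Gauss' theorem gives $\nabla H^1_{\mathrm{out}}\subset\calX^\perp$ and the formula. Conversely, an element of $\calX^\perp$ equals $\nabla\pi$ for some $\pi\in H^1(\Omega)$ by de Rham's theorem. Every $w\in H_0^{1/2}(\Gout)$ with zero flux is the trace of an element of $V$ (see \cite[Ch.~I, \S2]{GR} for both facts), and so $\int_\Gamma\pi\,w\cdot\nn=0$. After subtracting a constant from $\pi$, this holds for all $w\in H_0^{1/2}(\Gout)$. Thus $\pi\in H^1_{\mathrm{out}}$. The last assertion follows by using smooth $\pi$ supported near points of $\Gin$.
\end{proof}

\subsection{The dissipation node}

Let $\calU:=\calU_v\times H^{-1/2}(\Gout)$. We define $\dom M$ as the set of all $(x,u_v,u_\sigma)\in\calX\times\calU$ such that
\begin{subequations}\label{eq:M}
\begin{equation}
v:=x+\Phi u_v\in Eu_v+V
\end{equation}
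and such that some $z\in\calX$ satisfies
\begin{equation}\label{eq:weak}
\ip z\varphi+a(v,\varphi)+c(v,\varphi)=\ip{u_\sigma}{\gout\varphi}\qquad\forall\,\varphi\in\calV.
\end{equation}
This $z$ is unique, because $\calV$ is dense in $\calX$. We define $\tilde y\in\calU_v^*$ and $M$ by
\begin{gather}
\ip{\tilde y}w:=\ip z{Ew}+a(v,Ew)+c(v,Ew)-\ip{u_\sigma}{\gout Ew},\qquad w\in\calU_v,\label{eq:out}\\
M(x,u_v,u_\sigma):=(z,-\tilde y,-\gout v).
\end{gather}
\end{subequations}

The pressure is recovered as follows. For $2<r\le r_0$, the difference of the two sides of \eqref{eq:weak} is a bounded functional on $W_D^{1,r}$. It vanishes on the kernel of the surjection $\div:W_D^{1,r}\to L^r$, so it equals $\ip P{\div\varphi}$ for a unique $P\in L^{r'}$. Thus \eqref{eq:weak} is the weak form of $z=\div\sigma-\rho(b\cdot\nabla)v$ with $\tau|_{\Gout}=u_\sigma$.

The following lemma replaces both the Lax--Milgram lemma and the identity $c(v,v)=0$. It is the only place where \eqref{eq:carleman} enters.

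\begin{lem}\label{lem:key}
Let $f\in V^*$ and $\lambda>0$.
\begin{enumerate}[(a)]
\item If $v\in V$ and $c(v,\varphi)=\ip f\varphi$ for all $\varphi\in\calV$, then $\ip fv=0$. Moreover, the identity extends to all $\varphi\in V\cap\calT$.
\item There is a unique $v\in V$ with $a_\lambda(v,\varphi)+c(v,\varphi)=\ip f\varphi$ for all $\varphi\in\calV$. It satisfies $\|v\|_{1,2}\le C_\lambda\|f\|_{V^*}$.
\end{enumerate}
\end{lem}

\begin{proof}
Equip $V$ with the inner product $a_\lambda$, and define $B:V\supset\calV\to V$ by
\begin{equation}\label{eq:B}
a_\lambda(B\varphi,v)=-c(v,\varphi)\qquad\forall\,\varphi\in\calV,\ v\in V.
\end{equation}
This operator is densely defined and skew-symmetric. By the definition of the adjoint, we have for $v\in V$
\begin{equation}\label{eq:adj}
c(v,\cdot)=f\text{ on }\calV\quad\Longleftrightarrow\quad v\in\dom B^*\text{ and }a_\lambda(-B^*v,\cdot)=f.
\end{equation}

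\emph{Step 1: We estimate the powers of $B$.} Take $r_0$ from Lemma~\ref{lem:meyers}, decreased so that $\frac12-\frac1{r_0}\le\varepsilon_0$. Let $2\le t<r\le r_0$, $\frac1q=\frac1t-\frac1r$ and $\varphi\in V^r$. By \eqref{eq:bound}, the functional $c(\cdot,\varphi)$ extends to $W_D^{1,t'}$ with norm at most $N(q)\|\varphi\|_{1,r}$. Lemma~\ref{lem:meyers} with $\beta=0$ gives
\[
\|B\varphi\|_{1,t}\le C_0N(q)\|\varphi\|_{1,r}.
\]
In particular, $B\calV\subset\calV$. Put $\delta=\frac12-\frac1r$, and apply this estimate $n$ times along the exponents $\frac1{t_j}=\frac1r+\frac{j\delta}n$, $j=0,\dots,n$. This yields
\begin{equation}\label{eq:powers}
\|B^n\varphi\|_{1,2}\le\big(C_0N(n/\delta)\big)^n\|\varphi\|_{1,r}.
\end{equation}

\emph{Step 2: We show that $\overline B=-B^*$.} Since $N$ is nondecreasing, \eqref{eq:carleman} implies $\sum_n1/N(n/\delta)=\infty$. By \eqref{eq:powers}, every $\varphi\in\calV$ is therefore \emph{quasi-analytic}, that is,
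\[
\sum_{n\ge1}\|B^n\varphi\|_V^{-1/n}=\infty.
\]
Nussbaum's theorem \cite{Nu} states that a symmetric operator is essentially self-adjoint if its quasi-analytic vectors span a dense subspace. We apply it to $\mathrm iB$ in the complexification of $V$.

\emph{Step 3: We prove (a) and (b).} In (a), \eqref{eq:adj} and Step~2 give $f=a_\lambda(\overline Bv,\cdot)$, whence $\ip fv=0$. Choose $v_n\in\calV$ with $v_n\to v$ and $Bv_n\to\overline Bv$ in $V$. For $\varphi\in V\cap\calT$ we obtain
\[
c(v,\varphi)=\lim c(v_n,\varphi)=-\lim c(\varphi,v_n)=\lim a_\lambda(Bv_n,\varphi)=\ip f\varphi.
\]
The equation in (b) is equivalent to $v\in\dom\overline B$ and $a_\lambda((I+\overline B)v,\cdot)=f$. As $\overline B$ is skew-adjoint, $I+\overline B$ has an inverse of norm at most one.
\end{proof}

We can now prove the main result.

\begin{thm}[Dissipation node for singular convection]\label{thm:main}
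Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, let $\mu,\rho>0$ and $\kappa\in\{0,1\}$, and assume {\rm(A1)--(A3)}. Then the operator $M$ in \eqref{eq:M} is independent of the choice of $E$, and it is a dissipation node on $(\calX,\calU)$. Moreover,
\begin{equation}\label{eq:diss}
\ip{M(x,u)}{(x,u)}=-a(v,v),\qquad v=x+\Phi u_v,
\end{equation}
for all $(x,u)\in\dom M$.
\end{thm}

\begin{proof}
We write $v=v_0+v_1$ with $v_1=Eu_v\in\calT$ and $v_0\in V$.

\emph{Step 1: We prove \eqref{eq:diss}, and hence dissipativity.} Let $(x,u)\in\dom M$ and put
\[
\ell(\varphi):=\ip{u_\sigma}{\gout\varphi}-\ip z\varphi-a(v,\varphi).
\]
By skew-symmetry of $c$ on $\calT$, equation \eqref{eq:weak} reads
\[
c(v_0,\varphi)=\ell(\varphi)+c(\varphi,v_1)\qquad\forall\,\varphi\in\calV.
\]
The right-hand side belongs to $V^*$. Lemma~\ref{lem:key}(a) therefore gives $\ell(v_0)+c(v_0,v_1)=0$. Using \eqref{eq:out} and $c(v_1,v_1)=0$, we get
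\[
\ip{\tilde y}{u_v}=c(v_0,v_1)-\ell(v_1)=-\ell(v).
\]
Since $z\perp\Phi u_v$, we have $\ip zx=\ip zv$. Consequently,
\[
\ip zx-\ip{\tilde y}{u_v}-\ip{u_\sigma}{\gout v}=-a(v,v).
\]
Lemma~\ref{lem:key}(a) also extends \eqref{eq:weak} to $\varphi\in V\cap\calT$. Two liftings differ by elements of this space, so $\tilde y$ does not depend on $E$.

\emph{Step 2: We prove (c) and (d) of Definition~\ref{def:node}.} Let $\lambda>0$, $f\in\calX$ and $u\in\calU$. Note that $x=v-\Phi u_v\in\calX$ for every $v\in v_1+V$, and that $\ip x\varphi=\ip v\varphi$ for $\varphi\in V$. Hence $(x,u)\in\dom M$ and $\lambda x-M_1(x,u)=f$ hold precisely if $v_0\in V$ solves
\[
a_\lambda(v_0,\varphi)+c(v_0,\varphi)=\ip f\varphi+\ip{u_\sigma}{\gout\varphi}-a_\lambda(v_1,\varphi)+c(\varphi,v_1)\qquad\forall\,\varphi\in\calV.
\]
By Lemmas~\ref{lem:lift} and~\ref{lem:key}(b), there is exactly one solution, and
\begin{equation}\label{eq:res}
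\|v\|_{1,2}\le C_\lambda\big(\|f\|_2+\|u\|_\calU\big).
\end{equation}
The case $f=0$ gives (c), and the case $u=0$ gives (d).

\emph{Step 3: We show that $M_1$ and $M$ are closed.} By \eqref{eq:res} and \eqref{eq:out}, the quantities $x$, $z=\lambda x-f$, $\tilde y$ and $\gout v$ in Step~2 are bounded linear functions of $(f,u)$. Suppose that $(x_n,u_n)\in\dom M$ converges to $(x,u)$ and that $M_1(x_n,u_n)\to z$. Then $\lambda x_n-M_1(x_n,u_n)\to\lambda x-z$, so $x$ is the solution from Step~2 for the data $(\lambda x-z,u)$. It follows that $(x,u)\in\dom M$ and $M(x_n,u_n)\to M(x,u)$. This completes the proof of (a) and (b).
\end{proof}

\subsection{Added mass and weak solutions}

Let $x$ be a classical solution of \eqref{eq:ph} with $u_v\in C^1([0,T];\calU_v)$. Then $v=x+\Phi u_v$ solves \eqref{eq:oseen}, and $\dot p=z+\rho\Phi\dot u_v$. We compare \eqref{eq:out} with \eqref{eq:green} for $\varphi=Ew$, and use $\ip{\Phi\dot u_v}{Ew}=\ip{\Phi\dot u_v}{\Phi w}$. Together with $x\perp\Phi u_v$, this gives
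\begin{equation}\label{eq:added}
y_\sigma=\tilde y+\rho\,\Phi^*\Phi\,\dot u_v,\qquad\calH(p)=\tfrac\rho2\|x\|_2^2+\tfrac\rho2\|\Phi u_v\|_2^2.
\end{equation}
Thus the Oseen flow is the parallel connection of \eqref{eq:ph} and the lossless \emph{added mass} $\rho\Phi^*\Phi$. By \eqref{eq:diss} and \eqref{eq:added}, it satisfies the balance \eqref{eq:balance}.

No other choice of state can absorb the added mass. To state this, let $\lambda>0$ and $u\in\calU$. By Step~2 above, the input $\mathrm e^{\lambda t}u$ admits exactly one flow of the form $\mathrm e^{\lambda t}v$ with $v\in H^1(\Omega)$. We write its output $(y_\sigma,y_v)$ as $\mathrm e^{\lambda t}\calG(\lambda)u$.

\begin{prop}[Realizability]\label{prop:real}
Assume {\rm(A1)--(A3)}. There is a system node with input space $\calU$ and output space $\calU^*$ whose transfer function equals $\calG(\lambda)$ for all large $\lambda>0$ if, and only if, $u_v\cdot\nn=0$ for all $u_v\in\calU_v$.
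\end{prop}

\begin{proof}
If all inputs are tangential, then $\Phi=0$ by Lemma~\ref{lem:pot}, and \eqref{eq:ph} is such a node. Conversely, the transfer function of a system node satisfies
\[
\calG(\lambda)u-\calG(\lambda_0)u=(\lambda_0-\lambda)\,\mathcal C(\lambda I-\mathcal A)^{-1}x_u,
\]
see \cite[Sec.~4.7]{St}. Here $\mathcal A$ generates a strongly continuous semigroup, $\mathcal C$ is bounded on $\dom\mathcal A$, and the state $x_u$ does not depend on $\lambda$. As $\lambda\to\infty$, we have $(\lambda I-\mathcal A)^{-1}x_u\to0$ in the graph norm, and hence $\calG(\lambda)u/\lambda\to0$. On the other hand, \eqref{eq:balance} gives
\[
\ip{\calG(\lambda)u}u=\lambda\rho\|v\|_2^2+a(v,v)\ge\lambda\rho\|\Phi u_v\|_2^2.
\]
So $\Phi=0$, and Lemma~\ref{lem:pot} finishes the proof.
\end{proof}

\begin{rem}\label{rem:RS}
The main theorem of \cite{RS}, in the version cited, allows all $u_v\in H_0^{1/2}(\Gin)$ and has the output $(y_\sigma,y_v)$. By Proposition~\ref{prop:real}, it cannot hold in this form. The reason is that the definition used there does not determine the pressure. Adding any $\pi\in H^1_{\mathrm{out}}$ to $P$ preserves the domain conditions, but changes the first component by $-\nabla\pi$, which is even divergence-free if $\pi$ is harmonic. For tangential inputs, the requirement $z\in\calX$ removes this ambiguity and turns the operator of \cite{RS} into a special case of \eqref{eq:M}.
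\end{rem}

The node also governs all weak solutions with square integrable gradient.

\begin{cor}[Weak solutions]
Assume {\rm(A1)--(A3)}. Let $x_0\in\calX$, $u_v\in H^1([0,T];\calU_v)$ and $u_\sigma\in L^2([0,T];H^{-1/2}(\Gout))$. Then there is exactly one $v\in Eu_v+L^2([0,T];V)$ such that, for almost all $t$,
\[
\rho\ip{v(t)-x_0}\varphi+\int_0^t\big(a(v,\varphi)+c(v,\varphi)-\ip{u_\sigma}{\gout\varphi}\big)\dd t'=0\qquad\forall\,\varphi\in\calV.
\]
It depends continuously on the data in $C([0,T];L^2)\cap L^2([0,T];H^1)$. If $u_v=0$, it satisfies the integrated form of the equality \eqref{eq:balance}.
\end{cor}

\begin{proof}
Let $w(t)$ be the integral over $[0,t]$ of the difference of two solutions. Lemma~\ref{lem:key}(a) gives $\rho\ip{\dot w}w=-a(w,w)\le0$ almost everywhere, so $w=0$.

For smooth inputs with $(x_0,u(0))\in\dom M$, there is a classical solution of \eqref{eq:ph}. By \eqref{eq:res}, the function $w=v-Eu_v$ lies in $C([0,T];V)\cap C^1([0,T];\calX)$. Lemma~\ref{lem:key}(a) gives
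\[
\tfrac\rho2\tfrac{\mathrm d}{\mathrm dt}\|w\|_2^2+a(w,w)=\ip{u_\sigma}{\gout w}-\rho\ip{E\dot u_v}w-a(Eu_v,w)+c(w,Eu_v).
\]
The inequalities of Young and Gronwall now bound $v$ in the stated norms by the data. Such data are dense, by Definition~\ref{def:node}(c) and the density of $\dom F$. The remaining assertions follow by passing to the limit.
\end{proof}

\section{Sharpness: A point source of energy}\label{sec:sharp}

Let $d\ge3$ and $0\in\Omega$, and write $\xi=(\xi',\xi'')\in\R^3\times\R^{d-3}$. For a nondecreasing function $\theta:\R\to[1,\infty)$, we consider divergence-free fields with
\begin{equation}\label{eq:point}
|b(\xi)|\le\frac{\theta(\log(1/|\xi'|))}{|\xi'|}.
\end{equation}
We call $\theta$ \emph{doubling} if $\theta(2t)\le C\theta(t)$ for $t\ge1$. Note that the main operator $F$, given by \eqref{eq:weak} with $u=0$, is defined as soon as \eqref{eq:bound} holds with some finite $N$. The same is true of \eqref{eq:B} and \eqref{eq:adj}.

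\begin{thm}[The exact threshold]\label{thm:sharp}
Let $d\ge3$ and $0\in\Omega$, and assume {\rm(A1)}.
\begin{enumerate}[(a)]
\item If $\theta$ is doubling, then \eqref{eq:point} implies \eqref{eq:bound} with $N=C\theta$. If, in addition, $\int_1^\infty\mathrm dt/\theta(t)=\infty$, then $M$ is a dissipation node for every input space satisfying {\rm(A3)}. For $d=3$, condition {\rm(A3)(i)} is automatic.
\item If $\int_1^\infty\mathrm dt/\theta(t)<\infty$, then there is a divergence-free $b$ satisfying \eqref{eq:point} for which every $\lambda>0$ is an eigenvalue of $F$. In particular, $F$ is not the main operator of a dissipation node. The field $b$ has compact support in $\Omega$, is smooth for $\xi'\ne0$, lies in $L^s$ for all $s<3$, and satisfies \eqref{eq:bound} with $N(q)=Cq^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We use Proposition~\ref{prop:fields} with $b_1=0$, $h=1/|\xi'|$ and $g=\theta(\log(1/|\xi'|))$ on $\Omega$. The weight $h$ is admissible by Hardy's inequality in $\R^3$, which holds for exponents below $3$. Doubling gives $\theta(t)\le C\theta(q)(1+(|t|/q)^n)$ for some fixed $n\ge1$ and all $q\ge1$. Since $\|\log|\xi'|\|_{L^{nq}(\Omega)}\le Cq$, we obtain $\|g\|_q\le C\theta(q)$. Now Theorem~\ref{thm:main} applies. For $d=3$, the field $b$ is bounded near $\Gamma$.

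(b) We construct a solution of $(b\cdot\nabla)v+\nabla P=0$ which carries energy out of the origin. In Steps 1--3 we work in $\R^3$ with cylindrical coordinates $(r,\vartheta,\zeta)$. For a function $\phi(r,\zeta)$, put
\[
\nabla^\perp\phi:=r^{-1}(-\partial_\zeta\phi\;e_r+\partial_r\phi\;e_\zeta).
\]
Both $\nabla^\perp\phi$ and $\phi\,e_\vartheta$ are divergence-free.

\emph{Step 1: We choose the profiles.} For $0<\varepsilon\le1$, define $A:(0,\infty)\to(0,\infty)$ by
\[
A(\mathrm e^{-t})^2=\int_1^\infty\frac{\mathrm dt'}{(1+\varepsilon^2(t-t')^2)\,\theta(t')}.
\]
This function is bounded and smooth. By Fubini's theorem, and by restricting the integral to $[t-1,t]$ or to $[1,2]$,
\begin{equation}\label{eq:A}
\int_0^\infty A(r)^2\,\frac{\mathrm dr}r<\infty,\qquad A(\mathrm e^{-t})^{-2}\le C\min\{\theta(t),t^2\}\quad\text{for }t\ge2.
\end{equation}
Differentiating the kernel gives $|(r\partial_r)^jA|\le C_j\varepsilon A$ for $j\ge1$, with $C_j$ independent of $\varepsilon$. Fix $\varepsilon$ so that $|rA'|\le A/8$. Then $A(t)\le A(r)\max\{t/r,r/t\}^{1/8}$ for all $r,t>0$. With a constant $\Lambda>0$, define the following functions of $r$:
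\begin{gather*}
k=r^{3/2}A,\qquad Z=\Lambda A^2/r,\qquad m=Z'/k',\qquad Y=Z-km,\\
U(r)=-\int_r^\infty t\,m(t)\dd t,\qquad Q(r)=\int_0^rt\,U(t)\dd t.
\end{gather*}
We have $rk'/k\in[\frac{11}8,\frac{13}8]$ and $rZ'/Z\in[-\frac54,-\frac34]$. Hence $-m$ is comparable to $Z/k$, and $Y$ is comparable to $Z$. Both integrals converge, with $|U|\le CAr^{-1/2}$ and $|Q|\le CAr^{3/2}$.

For $r,\zeta>0$ let $\eta=k(\zeta)/k(r)$. The region $K=\{1<\eta<4\}$ lies in the cone $\{r<\zeta<4r\}$. On $K$ we have $k'(\zeta)^2/r^2\le CA(r)^2/r$, with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that
\[
S:=\big(2\eta Z(r)-k'(\zeta)^2/r^2\big)^{1/2}
\]
is positive and comparable to $A(r)r^{-1/2}$ on $K$.

\emph{Step 2: We construct an exact solution on $K$.} Let $G$ be smooth, with $G=0$ on $(-\infty,2]$ and $G=1$ on $[3,\infty)$. Put
\begin{gather*}
\phi=Q(r)+k(\zeta),\qquad\psi=G'(\eta)/Y(r),\qquad P^0=m(r)\psi,\\
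v^0=\nabla^\perp\phi+Se_\vartheta=-\frac{k'(\zeta)}re_r+Se_\vartheta+U(r)e_\zeta,\\
b^0=\nabla^\perp\psi+\beta e_\vartheta,\qquad\beta=\frac rS\big(\nabla^\perp\psi\cdot\nabla v^0_r+\partial_rP^0\big),
\end{gather*}
where $v_r^0=-k'(\zeta)/r$. We claim that $f^0:=(b^0\cdot\nabla)v^0+\nabla P^0$ vanishes. Its radial component is
\[
\nabla^\perp\psi\cdot\nabla v_r^0-\beta S/r+\partial_rP^0=0.
\]
Its axial component is $-r^{-1}U'\partial_\zeta\psi+m\,\partial_\zeta\psi$, which is zero because $U'=rm$.

For the angular component we use the energy density $\mathcal E:=\frac12|v^0|^2=\frac12U^2+\eta Z$. From $\phi=Q+\eta k(r)$, $UU'=mQ'$ and $Z'=mk'$, we get
\[
\nabla\mathcal E-m\nabla\phi=(Z-mk)\nabla\eta=Y\nabla\eta.
\]
Multiplying by $\psi$ gives $\psi\nabla\mathcal E-P^0\nabla\phi=\nabla G(\eta)$. Therefore
\begin{equation}\label{eq:current}
\mathcal Eb^0+P^0v^0=\nabla^\perp\big(\mathcal E\psi-G(\eta)\big)+(\mathcal E\beta+P^0S)e_\vartheta.
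\end{equation}
It follows that $v^0\cdot f^0=\div(\mathcal Eb^0+P^0v^0)=0$. Since $S>0$, the angular component of $f^0$ vanishes as well.

\emph{Step 3: We localize and compute the energy flux.} Let $\chi_0\in C_c^\infty(\R^3)$ be radial, with small support and equal to one near $0$. Let $\chi_1\in C_c^\infty(1,4)$ equal one near $[2,3]$, and put $\chi=\chi_0\chi_1(\eta)$. For $\nu>0$, set
\[
v=\nabla^\perp(\chi\phi)+\chi Se_\vartheta,\qquad b=\nu\big(\nabla^\perp(\chi\psi)+\chi\beta e_\vartheta\big),\qquad P=\nu\chi P^0,
\]
extended by zero outside $K$. On $K$ we have $|\phi|\le CAr^{3/2}$ and $|\psi|\le CrA^{-2}$. For every function in Steps 1 and 2, each derivative costs a factor $C/r$ in the upper bound. Since $r$ is comparable to $|\xi|$ on $K$, we find, with $A=A(|\xi|)$,
\begin{equation}\label{eq:sizes}
|v|+|\xi||\nabla v|\le\frac{CA}{|\xi|^{1/2}},\quad|b|+|\xi||\nabla b|\le\frac{C\nu}{A^2|\xi|},\quad|P|+|\xi||\nabla P|\le\frac{C\nu}{A|\xi|^{3/2}}.
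\end{equation}
By \eqref{eq:A}, these three functions are $o(|\xi|^{-2})$ and have integrable gradients. So the origin does not contribute to their distributional derivatives. In particular, $v$ and $b$ are divergence-free on $\R^3$. The first part of \eqref{eq:A} gives $v\in H^1(\R^3)$. The second part gives \eqref{eq:point} if $\nu$ is small, and also $|b|\le C|\xi|^{-1}\log^2(1/|\xi|)$.

The functions $b^0$ and $P^0$ vanish unless $2\le\eta\le3$. By Step~2, we thus have
\[
f:=(b\cdot\nabla)v+\nabla P\in C_c^\infty(\R^3\setminus\{0\}).
\]
We integrate $f\cdot v=\div(\frac12|v|^2b+Pv)$ over $\{r>\delta\}$ for small $\delta>0$. By \eqref{eq:current},
\begin{equation}\label{eq:flux}
\int f\cdot v=2\pi\nu\int_{\{\zeta\,:\,1<\eta(\delta,\zeta)<4\}}\partial_\zeta\big(\mathcal E\psi-G(\eta)\big)(\delta,\zeta)\dd\zeta=-2\pi\nu<0.
\end{equation}

\emph{Step 4: We pass to $\Omega\subset\R^d$.} If $d>3$, choose $\chi_2,\chi_3\in C_c^\infty(\R^{d-3})$ with $\|\chi_2\|_2=1$, $0\le\chi_3\le1$, and $\chi_3=1$ on the support of $\chi_2$. Replace $v$, $b$, $P$ and $f$ by
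\[
(\chi_2v,0),\qquad(\chi_3b,0),\qquad\chi_2P,\qquad(\chi_2f,P\nabla\chi_2).
\]
The fields $v,b$ remain divergence-free, the identity $f=(b\cdot\nabla)v+\nabla P$ persists, and $\int f\cdot v$ is unchanged. In every dimension we take the supports so small that they lie in $\Omega$. Then $v\in V$. The logarithmic bound on $b$ and part (a) give $b\in L^s$ for $s<3$, and \eqref{eq:bound} with $N(q)=Cq^2$.

By \eqref{eq:sizes}, we have $|\xi'|f\in L^2$, so $f\in H^1(\Omega)^*$ by Hardy's inequality. For smooth $\varphi$, integration by parts gives
\[
c(v,\varphi)=\rho\int\big((b\cdot\nabla)v\big)\cdot\varphi=\rho\ip f\varphi+\rho\ip P{\div\varphi}.
\]
For $s>2$, both outer expressions are continuous in $\varphi\in W^{1,s}(\Omega)$, because $P\in L^{s'}$ by \eqref{eq:sizes}. Hence $c(v,\cdot)=\rho f$ on $\calV$.

\emph{Step 5: We find the eigenvectors.} Fix $\lambda>0$ and let $B$ be given by \eqref{eq:B}. By \eqref{eq:adj} and \eqref{eq:flux}, we have $v\in\dom B^*$ and $a_\lambda(B^*v,v)=2\pi\nu\rho>0$. If $I-B$ had dense range, then $\overline B$ would generate a contraction semigroup, and $B^*$ would be dissipative. This is not the case. So some $w\in V\setminus\{0\}$ is orthogonal to the range of $I-B$, which means that
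\[
\lambda\ip w\varphi+a(w,\varphi)+c(w,\varphi)=0\qquad\forall\,\varphi\in\calV.
\]
In other words, $w\in\dom F$ and $Fw=\lambda w$.
\end{proof}

\section{Conclusion}

Under (A1)--(A3), a boundary controlled Oseen flow is the parallel connection of a port-Hamiltonian system node and an added mass, and it obeys an exact energy balance. The added mass vanishes precisely for tangential velocity inputs. For $d\ge3$, the Carleman condition cannot be replaced by any doubling growth rate with a convergent integral. Whether it is also sharp in the plane is not decided here.

\end{document}
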